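\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\muB}{\mu_{\text{B}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Recovery of Arbitrary Sparse Representations in Block-Incoherent Dictionaries: The Sharp Block-Coherence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
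A dictionary with orthonormal blocks of length $d$ and block-coherence
$\muB$ allows block algorithms to recover block-sparse signals with
about $1/(2\muB)$ nonzero entries. We ask how much of this guarantee is
due to block-sparsity. We show that, for most choices of orthonormal
bases within the blocks, ordinary $\ell_1$ minimization recovers
\emph{every} signal with up to $(c_d-o(1))/\muB$ nonzero entries,
wherever they lie. Here $c_2=1/3$, $c_3=1-1/\sqrt2$, and $c_d>0.239$
for all $d$. For block-sparse signals the constant tends to $1/2$ as
$d$ grows. The constants are sharp and the recovery is stable under
noise. These results assume that $d\muB$ times the squared norm of the
dictionary is polylogarithmically small. If only $d\muB$ is that small,
the worst-case threshold has exact order $1/(\muB\sqrt{\log L})$, where
$L$ is the number of blocks.
\end{abstract}

\section{Introduction}
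Finding a sparse vector from fewer measurements than it has entries is
a basic task in signal processing and statistics, and the guarantees
that are easiest to check are based on coherence. If the dictionary has
coherence $\mu$, basis pursuit (BP) and orthogonal matching pursuit
(OMP) recover every signal with $s<(1+1/\mu)/2$ nonzero entries
\cite{DonohoElad03,GribonvalNielsen03,Tropp04}. Suppose that these
entries fill $K$ blocks of length $d$ and that the blocks of the
dictionary are orthonormal. Then block versions of both algorithms
succeed for $Kd<(d+1/\muB)/2$, where $\muB\le\mu$ is the
block-coherence \cite{EKB10}. This guarantee was extended to noisy
measurements in \cite{BenHaimEldar11,FangLi11} and to Hilbert spaces in
\cite{PopeBolcskei12}. Later work treated dictionaries of small
block-coherence \cite{CTX15}, random block supports \cite{BDC15}, sharp
block restricted isometry conditions \cite{Wen16}, and explicit
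subspaces that satisfy such conditions \cite{IversonMiller26}.

The step from $1/\mu$ to $1/\muB$ is usually credited to the use of
block-sparsity. Fang and Li \cite[Sec.~IV]{FangLi11}, following
\cite{EKB10}, make this case by comparing conventional recovery in the
original dictionary with block recovery after each block has been
orthogonalized. A third combination is left out, namely conventional
recovery after orthogonalization. Orthogonalization determines a block
only up to a rotation. Neither $\muB$ nor the block algorithms depend
on that rotation, but conventional algorithms do. We therefore ask: for
typical rotations, how much of the sparsity level $1/\muB$ remains
available when neither the signal nor the algorithm has any block
structure?

In this paper, we determine the answer with its exact constant. Under a
condition on $d\muB$ and the spectral norm, BP recovers all signals
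with up to $0.239/\muB$ nonzero entries. For two orthonormal bases of
$\mathbb{R}^m$ with optimal block-coherence this is $0.239\sqrt{md}$
entries in arbitrary positions, whereas the coherence bound certifies
$O(\sqrt m)$. For long blocks and block-sparse signals, BP
asymptotically reaches the threshold of \cite{EKB10,FangLi11} itself.
We also find the exact order of the threshold when the norm is
unrestricted.

\section{Problem Formulation}
Let $\bA=[\bA_1\ \ldots\ \bA_L]\in\mathbb{R}^{m\times n}$, with
$n=Ld>m$ and $\bA_l^T\bA_l=\bI_d$. Any dictionary whose blocks have
full column rank takes this form after orthogonalization. With
$\rho(\cdot)$ denoting the spectral norm, the block-coherence is
\begin{align}
\muB\triangleq\max_{l\ne j}\frac1d\,\rho(\bA_l^T\bA_j).
\end{align}
We use the abbreviations
\begin{align}
\lambda\triangleq d\muB,\qquad N\triangleq\frac1{\muB}=\frac d\lambda,
\qquad\Lambda\triangleq\ln(10L).
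\end{align}
Let $\bQ_1,\ldots,\bQ_L$ be independent and uniformly distributed
$d\times d$ orthogonal matrices, and put
\begin{align}
\bD\triangleq[\bA_1\bQ_1\ \ldots\ \bA_L\bQ_L],\qquad
\bH\triangleq\bD^T\bD-\bI.
\end{align}
The dictionaries $\bA$ and $\bD$ have the same block subspaces,
block-coherence and spectral norm. The diagonal blocks of $\bH$ vanish,
and its other blocks have norm at most $\lambda$. The rotations are
drawn once, and the signal and the noise may depend on them.

The measurements are $\by=\bD\bx+\bw$. To cover scattered and clustered
signals together, fix a divisor $q$ of $d$ and cut $\{1,\ldots,n\}$
into consecutive \emph{cells} of length $q$. We call $\bx$
\emph{$(s,q)$-sparse} if it is supported on a union of cells $S$ with
$|S|\le s$. Thus $q=1$ gives all $s$-sparse signals, and $q=d$, $s=Kd$
gives the block $K$-sparse signals.

Given a bound $\omega_\infty\ge\|\bD^T\bw\|_\infty$, we estimate $\bx$
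by the Dantzig selector \cite{CandesTao07}:
\begin{align}
\hat\bx\in\arg\min_{\bx'}\big\{\|\bx'\|_1:
\|\bD^T(\by-\bD\bx')\|_\infty\le\omega_\infty\big\}.\label{decoder}
\end{align}
This program makes no use of blocks or cells. For $\bw=\mathbf0$ and
$\omega_\infty=0$ it is BP. Our aim is to find the largest value of
$s\muB$ for which its success can be guaranteed.

We write $\bz_l\in\mathbb{R}^d$ for the $l$th block of
$\bz\in\mathbb{R}^n$, and $\|\bz\|_{2,\infty}=\max_l\|\bz_l\|_2$. The
\emph{level} of $\bv\in\mathbb{R}^d$ is $\bar v=\|\bv\|_2/\sqrt d$. The
restriction of $\bz$ to a set $S$ of coordinates is $\bz_S$, and its
restriction to a set $T$ of blocks is $\bz_{[T]}$. The vector $\bu$ is
uniform on the unit sphere of $\mathbb{R}^d$. The letters $C$ and $c$
denote positive absolute constants that may change from line to line.

\section{Sparse Recovery Analysis}
Let $\bx$ be supported on $S$ and put $\bh=\hat\bx-\bx$. Since $\bx$ is
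feasible in (\ref{decoder}), we have $\|\hat\bx\|_1\le\|\bx\|_1$, and
hence
\begin{align}
\|\bh_S\|_1\ge\tfrac12\|\bh\|_1,\qquad
\|\bD^T\bD\bh\|_\infty\le2\omega_\infty.\label{cone}
\end{align}
We must therefore show that a vector close to the null space cannot
have half of its $\ell_1$ norm on $S$.

The following picture suggests the answer. A null vector satisfies
$\bz=-\bH\bz$, so $\|\bz_l\|_2\le\lambda\sum_j\|\bz_j\|_2$. It is thus
spread over at least $1/\lambda$ blocks, that is, over $N$ coordinates.
If its blocks pointed in random directions, the mean absolute entry of
a cell would be the level of its block times a copy of
\begin{align}
\xi\triangleq\frac{\sqrt d}{q}\sum_{i=1}^q|u_i|.
\end{align}
Put $\kappa\triangleq\E\xi\in[\sqrt{2/\pi},1]$ and
$\zeta\triangleq\xi/\kappa$. The share of $\E\zeta=1$ carried by the
largest fraction $p$ of the outcomes is
\begin{align}
F(p)\triangleq\int_0^p\zeta^\downarrow(t)\,dt
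=\min_{\tau\ge0}\big\{p\tau+\E(\zeta-\tau)_+\big\},\label{F}
\end{align}
where $\zeta^\downarrow$ is the decreasing quantile function and the
minimum is attained at $\tau=\zeta^\downarrow(p)$. The function $F$ is
concave and strictly increasing, with $F(0)=0$ and $F(1)=1$. We define
$c_{d,q}\in(0,1/2]$ by
\begin{align}
F(c_{d,q})=\tfrac12,\label{cdq}
\end{align}
and write $c_d=c_{d,1}$. These constants are evaluated in
Section~\ref{sec:num}.

The picture is not literally true, because the null space may have
dimension proportional to $n$ and the vector is chosen after the
rotations. The next lemma shows that it does hold, in aggregate, for
the blocks whose level is not too small. For $\tau\ge0$ define
\begin{align}
\phi_\tau(\bv)\triangleq\sum_{G}(\|\bv_G\|_1-q\tau)_+,\quad
f_\tau(r)\triangleq\E(r\xi-\tau)_+,
\end{align}
where $G$ runs over the cells of a block. The average of $\phi_\tau$
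over all vectors of level $r$ is $d\,f_\tau(r)$.

\begin{lemma}\label{lem:main}
There is an absolute constant $\eta_0>0$ with the following property.
Fix $q$, $\tau_1\ge0$, $0<\eta\le\eta_0$ and $0<t_0\le1$, and assume
\begin{align}
\lambda\Lambda^{7/2}\le\eta^4t_0.\label{small}
\end{align}
Put $\delta=\eta t_0/\sqrt\Lambda$ and
$\chi(r)=\min\{1,(r/t_0-1)_+\}$. Call $\bz$ \emph{nearly null} if
$\|\bz\|_1\le N$ and $\|\bD^T\bD\bz\|_\infty\le\delta$. With
probability at least $1-L^{-d}$, every nearly null $\bz$ satisfies
\begin{align}
&\max_l\bar z_l\le C\sqrt\Lambda,\label{La}\\
&\sum_{l:\,\bar z_l\le t}\|\bz_l\|_2^2\le C\sqrt\Lambda\,tN
\quad\text{for all }t\ge t_0,\label{Lb}\\
&\Big|\sum_l\chi(\bar z_l)\big[\phi_\tau(\bz_l)-d\,f_\tau(\bar z_l)\big]\Big|
\le C\eta N\label{Lc}
\end{align}
for $\tau\in\{0,\tau_1\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

Let $\bz$ be nearly null. Taking $\tau=0$ in (\ref{Lc}) gives
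\begin{align}
\kappa d\sum_l\chi(\bar z_l)\bar z_l\le(1+C\eta)N.\label{mass}
\end{align}
Split $\bz=\ba+\bb$, where $\ba$ consists of the blocks of level above
$2t_0$, on which $\chi=1$. By (\ref{Lb}),
\begin{align}
\|\bb\|_2^2\le C\sqrt\Lambda\,t_0N.\label{tail}
\end{align}
If $S$ is a union of cells and $|S|\le s$, then
$\|\ba_S\|_1\le s\tau_1+\sum_l\phi_{\tau_1}(\ba_l)$. Hence (\ref{Lc})
yields
\begin{align}
\|\bz_S\|_1\le{}&\sqrt s\,\|\bb\|_2+s\tau_1\nonumber\\
&+d\sum_l\chi(\bar z_l)f_{\tau_1}(\bar z_l)+C\eta N.\label{head}
\end{align}
The right-hand side involves only the norms of the blocks, and these
are what block-coherence controls. Bounding it by less than $N/2$ leads
to our main result.

\begin{theorem}\label{thm1}
There are absolute constants $c,C>0$ such that the following holds. Let
$q$ divide $d$, let $0<\epsilon<c_{d,q}$, and assume
\begin{align}
\text{(i)}&\quad d\muB\,\rho(\bA)^2\,\Lambda^4\le c\,\epsilon^6,\nonumber\\
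\text{(ii)}&\quad s\muB\le c_{d,q}-\epsilon.\label{cond1}
\end{align}
Then, with probability at least $1-L^{-d}$ over the rotations,
\begin{align}
\|\hat\bx-\bx\|_{2,\infty}\le
C\epsilon^{-3}\rho(\bA)^2\Lambda^{3/2}\sqrt d\;\omega_\infty\label{err1}
\end{align}
simultaneously for all $(s,q)$-sparse $\bx$, all $\bw$, and all
$\omega_\infty\ge\|\bD^T\bw\|_\infty$. In particular, BP recovers every
$(s,q)$-sparse signal exactly.
\end{theorem}

The spectral norm can be dropped at the price of a factor
$\sqrt\Lambda$ in the sparsity.

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ such that, if
\begin{align}
\text{(i)}\ \ d\muB\,\Lambda^{7/2}\le c,\qquad
\text{(ii)}\ \ s\muB\le c/\sqrt\Lambda,\label{cond2}
\end{align}
then the conclusion of Theorem \ref{thm1} holds for all $s$-sparse
signals, with $C\Lambda\sqrt d\,\omega_\infty$ on the right of
(\ref{err1}).
\end{theorem}
\begin{IEEEproof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
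See Appendix \ref{appA}.
\end{IEEEproof}

Both theorems give recovery of the sparsity pattern in noise. If every
nonzero entry of $\bx$ exceeds twice the error bound in magnitude,
thresholding $\hat\bx$ at that bound returns the support. The same is
true of the block-sparsity pattern, with block norms in place of
entries.

Condition (i) of (\ref{cond1}) depends only on the angles between the
blocks, their number and the norm of $\bA$. It places no restriction on
$d$. For example, let $m=Rd$ and let $\bA$ be a tight frame with
$d\muB=O(R^{-1/2})$, which is the optimal order \cite{EKB10,CTX15}.
Then $\rho(\bA)^2=L/R$, and (i) holds with $\epsilon\to0$ as soon as
$L=o(R^{3/2}/\log^4R)$.

\section{Discussions}
We first show that the thresholds cannot be improved. Below, ``BP
fails'' means that some signal of the stated kind is not a minimizer of
(\ref{decoder}) for noiseless data.

\begin{theorem}\label{thm3}
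(a) Let $0<\epsilon<1/2$, $d\ge2$, and let $q$ divide $d$. For every
power of two $V\ge4$ there is a dictionary $\bA$ with
\begin{align}
L=V^2,\qquad d\muB=1/(V-1),\qquad\rho(\bA)^2\le3,\nonumber
\end{align}
for which BP fails on an $(s,q)$-sparse signal with
$s\muB\le c_{d,q}+\epsilon$. This happens with probability tending to
one as $V\to\infty$, uniformly in $d$ and $q$.

(b) For every sufficiently large $d$ and every power of four $V\ge2d$
there is a dictionary $\bA$ with
\begin{align}
L\le2dV,\qquad d\muB=2/\sqrt V,\qquad d\muB\,\rho(\bA)^2\le3d,\nonumber
\end{align}
for which, with probability at least $0.9$, BP fails on a block
$K$-sparse signal with $Kd\muB\le C/\sqrt{\ln d}$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

The dictionaries in (a) satisfy condition (i) of Theorem~\ref{thm1} for
large $V$, so the constant $c_{d,q}$ is sharp. Part (b) has two
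consequences. Taking $V\le8d$ and $d\to\infty$, we have
$\Lambda=O(\ln d)$, and condition (i) of Theorem~\ref{thm2} holds. Thus
the order $1/(\muB\sqrt\Lambda)$ in that theorem is exact. Taking
instead a large fixed $d$ and $V\to\infty$, we see that
Theorem~\ref{thm1} becomes false once $d\muB\rho(\bA)^2$ is allowed to
be a large constant. For fixed $\epsilon$, its condition (i) can
therefore be improved by at most the logarithmic factor.

We can now say how much block-sparsity adds to the block-coherence
guarantee. The dictionary in (a) has a null vector with $V$ nonzero
blocks. So no algorithm can recover all block $(V/2)$-sparse signals,
and $Kd\muB\approx1/2$ is the limit for every method on this class of
dictionaries. Block algorithms attain this limit \cite{EKB10,FangLi11}.
Under condition (i), BP attains it up to $\epsilon+0.38/\sqrt d$, by
(\ref{bounds}) below. If the signal has no block structure either, the
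guaranteed number of nonzero entries falls by a factor that is
asymptotically less than $2.1$. The rotations are essential here. With
$\bQ_l=\bI$, the same dictionary has a null vector with only $V$
nonzero entries, and recovery of arbitrary supports ends at
$s\muB\approx1/(2d)$. For block-sparse signals the receiver can
introduce the rotations on its own, since they preserve the block
pattern. For $q<d$ they must be built into the dictionary.

Two advantages of block-OMP remain. The first concerns greedy
selection. In the dictionary of (a), let $T$ consist of $K$ blocks from
one of the simplices described in Appendix~\ref{appC}. Let $\mathbf d$
be the first column of another block $j$ of that simplex. The $l$th
block of $\bD_{[T]}^\dagger\mathbf d$ is
$-\lambda(1-(K-1)\lambda)^{-1}\bQ_l^T\bQ_j\be_1$. By Hoeffding's
inequality, $\|\bD_{[T]}^\dagger\mathbf d\|_1>K\lambda\sqrt d/2$ with
probability at least $1-e^{-cK}$. When this norm exceeds one, OMP makes
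a wrong first selection for some signal on $T$ \cite{Tropp04}. So OMP
can err already at $Kd\muB\approx2/\sqrt d$, and the gain of block-OMP
over OMP reported in \cite{FangLi11} is real, although BP obtains
nearly the same gain without using the blocks.

The second advantage concerns noise. If $\bw$ is independent of the
rotations, the bound $\Pr(|u_1|>t)\le2e^{-dt^2/2}$ gives
\begin{align}
\sqrt d\,\|\bD^T\bw\|_\infty\le2\sqrt{\ln(2n)}\,\|\bA^T\bw\|_{2,\infty}
\end{align}
with probability at least $1-1/(2n)$. Our condition for pattern
recovery then compares a block correlation of the noise with the
smallest nonzero block norm, as does \cite[Theorem~1]{FangLi11}. It is
stricter by logarithmic factors, by $\rho(\bA)^2$, and by a further
power of $\epsilon$. We do not claim that (\ref{err1}) is optimal.

We close with the relation to earlier work. That $\ell_1$ and $\ell_2$
norms are comparable on randomly oriented subspaces goes back to
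\cite{Kashin77,FLM77}, and this fact is applied block by block in
\cite{IndykSzarek10}. For $d=1$ our randomization consists of the
random column signs of \cite{KrahmerWard11}, which have no effect on
uniform recovery. Restricted isometry bounds with logarithmic factors
are known for random block-diagonal matrices \cite{Eftekhari15} and for
random measurements of fusion frame sparse signals \cite{ADR16}. In
contrast, our subspaces are fixed and are known only through $\muB$ and
$\rho(\bA)$. The results of \cite{BDC15} also concern fixed
dictionaries, but they apply to most block supports and to a block
algorithm. The number $0.239$ was found by Dwork, McSherry and Talwar
\cite{DMT07} as the fraction of errors that linear programming corrects
in Gaussian codes of vanishing rate. The proof of
Theorem~\ref{thm3}(a) adapts their computation. What is new is that
this computation gives the worst case over all block-incoherent
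dictionaries satisfying (i). The proof of Lemma~\ref{lem:main} uses
Maurey's empirical method, as in \cite{RV08}, with a random deletion of
blocks to create independence.

\section{Numerical Results}\label{sec:num}
We evaluate the constants from (\ref{cdq}). The values below come from
closed formulas and not from simulation. We have not optimized the
absolute constants in the theorems, which should be read as asymptotic
statements.

For $d\ge2$ the density of $|u_1|$ is proportional to
$(1-t^2)^{(d-3)/2}$. The outcomes above $t$ therefore carry the share
$(1-t^2)^{(d-1)/2}$ of $\E|u_1|$, and
\begin{align}
c_d=\Pr\big(u_1^2>1-4^{-1/(d-1)}\big).
\end{align}
Since $\sqrt d\,u_1$ is asymptotically standard Gaussian, $c_d$ tends
to $c_\infty=\operatorname{erfc}(\sqrt{\ln2})$. Table~\ref{tab} lists
some values. For block supports with $d=2$, the variable $\xi$ is
distributed as the cosine of a uniform angle in $[0,\pi/4]$. This gives
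$c_{2,2}=(4/\pi)\arcsin(1/\sqrt8)\approx0.460$.

\begin{table}[!t]
\centering
\caption{Sharp threshold on $s\muB$ for arbitrary supports}\label{tab}
\begin{tabular}{c|ccccccc}
$d$&1&2&3&4&5&9&$\infty$\\\hline
$c_d$&$1/2$&$1/3$&0.293&0.276&0.267&0.254&0.239
\end{tabular}
\end{table}

In general,
\begin{align}
c_{d,q}\ge c_\infty>0.239,\qquad
c_{d,q}\ge\frac12-\frac{0.38}{\sqrt q}.\label{bounds}
\end{align}
To see this, write a standard Gaussian vector as
$\boldsymbol\gamma=\|\boldsymbol\gamma\|_2\bu$ and put
$\zeta'=q^{-1}\sum_{i\le q}|\gamma_i|/\E|\gamma_1|$. Then $\zeta'$ is
$\zeta$ times an independent factor of mean one. By Jensen's
inequality,
\begin{align}
\E\varphi(\zeta)\le\E\varphi(\zeta')\le
\E\varphi(|\gamma_1|/\E|\gamma_1|)\nonumber
\end{align}
for every convex $\varphi$. With (\ref{F}) this proves the first bound.
It also gives $\operatorname{Var}\zeta\le(\pi/2-1)/q$. The difference
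$F(p)-p$ is the covariance of $\zeta^\downarrow$ with an indicator, so
it is at most $\frac12\sqrt{\operatorname{Var}\zeta}$. This proves the
second bound.

\section{Conclusion}
Block-coherence controls ordinary sparse recovery as well as
block-sparse recovery. After a random choice of basis in each block,
$\ell_1$ minimization recovers all signals with up to
$(c_d-o(1))/\muB$ nonzero entries, provided
$d\muB\rho(\bA)^2\log^4L\to0$, and $c_d$ is the best possible constant.
Without the restriction on the norm, the worst-case loss is of order
$\sqrt{\log L}$. Whether the logarithms in the hypotheses can be
removed remains open.

\useRomanappendicesfalse
\appendices

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{appA}
We work on the event of Lemma \ref{lem:main}. It suffices to choose its
parameters so that
\begin{align}
\|\bz_S\|_1<N/2\label{goal}
\end{align}
for all nearly null $\bz$ and all unions of cells with $|S|\le s$.
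Indeed, suppose $\bh\ne\mathbf0$ and put
$\alpha=\max\{\|\bh\|_1/N,\,2\omega_\infty/\delta\}$. By (\ref{cone}),
$\bh/\alpha$ is nearly null. If $\alpha=\|\bh\|_1/N$, then (\ref{cone})
contradicts (\ref{goal}). Hence $\alpha=2\omega_\infty/\delta$, and
(\ref{La}) gives
\begin{align}
\|\bh\|_{2,\infty}\le C\sqrt{d\Lambda}\;\omega_\infty/\delta.\label{errgen}
\end{align}

\emph{Theorem \ref{thm1}.} Put $\Gamma=\rho(\bA)^2\ge1$ and
$p=c_{d,q}-\epsilon$, so that $s\le pN$. Let $\tau_1$ attain the
minimum in (\ref{F}). Take $\eta=c_0\epsilon$ with $c_0$ a small
absolute constant, and take $t_0=\eta^2/(\Gamma\sqrt\Lambda)$.
Condition (i) with $c=c_0^6$ is then (\ref{small}). We have
$\delta=\eta^3/(\Gamma\Lambda)$, so (\ref{errgen}) is (\ref{err1}). By
(\ref{tail}),
\begin{align}
\|\bb\|_2\le C\eta\sqrt{N/\Gamma}.\label{tail1}
\end{align}

We show that the levels exceed $1/\kappa$ by little in total. Let
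$B=\{l:\bar z_l>1/\kappa\}$. These blocks belong to $\ba$, and
(\ref{mass}) gives $d|B|\le2N$. Therefore
$\rho(\bD_{[B]})^2\le1+\lambda|B|\le3$. For $l\in B$ we have
$\bb_l=\mathbf0$, so
\begin{align}
\bz_l=(\bD^T\bD\bz)_l-(\bH\ba)_l-\bD_l^T\bD\bb.\nonumber
\end{align}
The first term has level at most $\delta\le\eta$. By (\ref{mass}), the
second has level at most $\lambda\sum_j\bar a_j\le(1+C\eta)/\kappa$.
Summing over $B$ and using the Cauchy--Schwarz inequality,
\begin{align}
d\sum_l(\bar z_l-1/\kappa)_+
&\le C\eta d|B|+\sqrt{d|B|}\,\|\bD_{[B]}^T\bD\bb\|_2\nonumber\\
&\le C\eta N+\sqrt{6N\Gamma}\,\|\bb\|_2\le C\eta N.\label{excess}
\end{align}

The function $f_{\tau_1}$ is convex and $1$-Lipschitz, and it vanishes
at zero. Hence, for all $r\ge0$,
\begin{align}
f_{\tau_1}(r)\le\kappa r\,f_{\tau_1}(1/\kappa)+(r-1/\kappa)_+,\nonumber
\end{align}
where $f_{\tau_1}(1/\kappa)=\E(\zeta-\tau_1)_+\le1$. Inserting this in
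(\ref{head}) and using (\ref{mass}), (\ref{tail1}) and (\ref{excess}),
we obtain
\begin{align}
\|\bz_S\|_1/N\le p\tau_1+\E(\zeta-\tau_1)_++C\eta=F(p)+C\eta.\nonumber
\end{align}
The chord of $F$ over $[c_{d,q},1]$ has slope at least $1/2$, so
concavity gives $F(p)\le1/2-\epsilon/2$. For small $c_0$ this proves
(\ref{goal}).

\emph{Theorem \ref{thm2}.} Take $q=1$, $t_0=1$, and $\eta$ a small
absolute constant. Condition (i) gives (\ref{small}), and
(\ref{errgen}) is the asserted bound. Since $(x-\tau)_+\le x^2/(4\tau)$
and $\E\xi^2=1$, we have $f_{\tau_1}(r)\le r^2/(4\tau_1)$. By
(\ref{La}) and (\ref{mass})--(\ref{head}),
\begin{align}
\frac{\|\bz_S\|_1}{N}\le C\Big(\frac{s\sqrt\Lambda}{N}\Big)^{1/2}
+\frac{s\tau_1}{N}+\frac{C\sqrt\Lambda}{\tau_1}+C\eta.\nonumber
\end{align}
Choose $\eta$ and $\tau_1=C'\sqrt\Lambda$ so that the last two terms
are each at most $1/10$. If the constant in condition (ii) is small,
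the first two terms are also at most $1/10$. This proves (\ref{goal}).

\section{Proof of Lemma \ref{lem:main}}\label{appB}
We approximate a nearly null $\bz$ by $-\bH\bz'$, where $\bz'$ belongs
to a small set that does not depend on the rotations. Call block $l$
\emph{free} for $\bz'$ if $\bz'_l=\mathbf0$. For a free block,
\begin{align}
(\bH\bz')_l=\bQ_l^T\bA_l^T\sum_{j:\,\bz'_j\ne\mathbf0}\bA_j\bQ_j\bz'_j.
\label{free}
\end{align}
Fix $\bz'$ and condition on the rotations of the blocks that are not
free. The free blocks of $\bH\bz'$ then have fixed norms and
independent uniform directions. This is the only property of the
rotations that we use. Throughout, $\eta_0$ is taken sufficiently
small. Note that (\ref{small}) implies $\lambda\Lambda\le\eta_0^4$.

\subsection{A sampling lemma}
For an integer $M\ge d$, let $\mathcal N_M$ be the set of vectors equal
to $5N/M$ times a sum of $M$ elements of
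$\{\mathbf0,\pm\be_1,\ldots,\pm\be_n\}$, with repetition allowed. Then
\begin{align}
|\mathcal N_M|\le\binom{2n+M}{M}\le\big(e(2L+1)\big)^M\le e^{M\Lambda}.
\end{align}
For a set $S$ of coordinates put $\theta(S)=\max_l\rho(\bH_{S,l})$,
where $\bH_{S,l}$ has the rows in $S$ and the columns of block $l$. The
next lemma holds for every choice of the rotations.

\begin{lemma}\label{lem:sample}
Let $\|\bz\|_1\le N$, $0<p<1$ and $M\ge d$. Let $S$ be a set of
coordinates, and let $T$ be a set of blocks with nonnegative weights.
Put $\Delta=\|\bz_{[T]}\|_2/p+N/\sqrt M$. There is
$\bz'\in\mathcal N_M$ such that the blocks of $T$ that are not free
carry at most the fraction $5p$ of the weight, and
\begin{align}
\|\bH(\bz'-\bz)\|_{2,\infty}&\le C\lambda\sqrt\Lambda\,\Delta,\label{Sa}\\
\|(\bH(\bz'-\bz))_S\|_2&\le C\theta(S)\Delta.\label{Sb}
\end{align}
\end{lemma}
\begin{IEEEproof}
We use the following inequality \cite[Theorem 3.5]{Pinelis94}. If $X_i$
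are independent centered vectors in a Euclidean space with
$\|X_i\|_2\le\beta_i$, then
\begin{align}
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|_2>
x\big(\sum_i\beta_i^2\big)^{1/2}\Big)\le2e^{-x^2/2}.\label{pinelis}
\end{align}

First, multiply each block of $\bz$ in $T$, independently, by $1/p$
with probability $p$ and by $0$ otherwise. Call the result $\bz^\circ$.
By Markov's inequality, each of the following has probability at most
$1/5$: that $\|\bz^\circ\|_1>5N$, and that the retained blocks of $T$
carry more than the fraction $5p$ of the weight. Let $\mathbf W$ be a
matrix whose column blocks have norm at most $\theta$. Then
(\ref{pinelis}) applies to $\mathbf W(\bz^\circ-\bz)$ with
$\sum_i\beta_i^2\le\theta^2\Delta^2$. Use it with $x=\sqrt{2\Lambda}$
and $\theta=\lambda$ for each of the $L$ block rows of $\bH$. Use it
also with $x=3$ and $\theta=\theta(S)$ for the rows in $S$. All these
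failure probabilities add up to at most $3/5+2e^{-9/2}<1$. Fix an
outcome in which none of the failures occurs.

Second, draw $M$ independent vectors, each equal to
$5N\operatorname{sign}(z^\circ_i)\be_i$ with probability
$|z^\circ_i|/(5N)$ and to $\mathbf0$ otherwise. Their average $\bz'$
lies in $\mathcal N_M$ and vanishes wherever $\bz^\circ$ does. The
difference $\bz'-\bz^\circ$ is a sum of $M$ independent centered
vectors of $\ell_1$ norm at most $10N/M$. So (\ref{pinelis}) applies to
$\mathbf W(\bz'-\bz^\circ)$ with
$\sum_i\beta_i^2\le100\,\theta^2\Delta^2$. The same choices of
$\mathbf W$ and $x$ succeed together with positive probability. Adding
the two errors gives (\ref{Sa}) and (\ref{Sb}).
\end{IEEEproof}

If $\bz$ is nearly null and $\bg=-\bH\bz'$, then
\begin{align}
\bz-\bg=\bD^T\bD\bz+\bH(\bz'-\bz).\label{zg}
\end{align}
By (\ref{Sa}), for every $l$,
\begin{align}
\|\bz_l-\bg_l\|_2/\sqrt d\le\delta+C\lambda\sqrt{\Lambda/d}\,\Delta.
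\label{close}
\end{align}

\subsection{The first event}
Let $\mathcal M\subset\mathbb{R}^n$ be the union of $1/2$-nets of the
unit spheres of the $L$ coordinate blocks, with
$|\mathcal M|\le L5^d\le e^{d\Lambda}$. Let $\mathcal E_1$ be the
following event. For all integers $M\ge d$, all
$\bz'\in\mathcal N_M\cup\mathcal M$, and all sets $S$ of at most $M$
coordinates in free blocks, the vector $\bg=-\bH\bz'$ satisfies
\begin{align}
\|\bg_S\|_2\le5\sqrt{M\Lambda}\,\max\{\bar g_l:\text{block $l$ meets }S\}.
\label{E1}
\end{align}

Writing a standard Gaussian vector as $\|\boldsymbol\gamma\|_2\bu$ and
applying Jensen's inequality, we get
\begin{align}
\E\exp(d\|\bu_G\|_2^2/4)\le\E\exp(\|\boldsymbol\gamma_G\|_2^2/4)=2^{|G|/2}
\nonumber
\end{align}
for every $G\subset\{1,\ldots,d\}$. By (\ref{free}) and Markov's
inequality, (\ref{E1}) fails for given $M,\bz',S$ with probability at
most $2^{M/2}e^{-25M\Lambda/4}\le e^{-6M\Lambda}$. There are at most
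$2e^{M\Lambda}$ vectors $\bz'$ and at most $(eL)^M\le e^{M\Lambda}$
sets $S$. Summing over $M\ge d$ gives
$\Pr(\mathcal E_1^c)\le3e^{-4d\Lambda}$.

If $\bz'\in\mathcal M$ lies in block $j$, then $\bg_j=\mathbf0$, and
all other blocks are free and have level at most $\lambda/\sqrt d$.
Passing from the net to the sphere, we find that on $\mathcal E_1$
\begin{align}
\theta(S)\le10\lambda\sqrt{M\Lambda/d}\quad
\text{whenever }|S|\le M,\ M\ge d.\label{theta}
\end{align}

\subsection{Derivation of (\ref{La}) and (\ref{Lb})}
Assume $\mathcal E_1$ and let $\bz$ be nearly null. For $t\ge\delta$
put $T=\{l:\bar z_l\le t\}$ and $Y(t)=\|\bz_{[T]}\|_2$. We claim that
\begin{align}
Y(t)\le C\big(\sqrt{M\Lambda}\,t+N/\sqrt M\big)\label{Y}
\end{align}
for every integer $M\ge d$ with $\lambda\Lambda\sqrt{M/d}\le c_1$,
where $c_1$ is a small absolute constant.

Let $S$ index the $M$ entries of largest magnitude in the blocks $T$,
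or all of their entries if there are fewer. The other entries in these
blocks are at most $N/M$ in magnitude, so
\begin{align}
Y(t)\le\|\bz_S\|_2+N/\sqrt M.\label{YS}
\end{align}
Apply Lemma \ref{lem:sample} with $p=1/10$, giving block $l$ the weight
$\|(\bz_S)_l\|_2^2$. Here $\Delta=10Y(t)+N/\sqrt M$. The part $S'$ of
$S$ that lies in free blocks satisfies
$\|\bz_{S'}\|_2^2\ge\|\bz_S\|_2^2/2$. By (\ref{close}), we have
$\bar g_l\le2t+C\lambda\sqrt{\Lambda/d}\,\Delta$ for $l\in T$. Now
(\ref{zg}), (\ref{E1}), (\ref{Sb}) and (\ref{theta}) give
\begin{align}
\|\bz_{S'}\|_2&\le\|\bg_{S'}\|_2+\sqrt M\,\delta+C\theta(S)\Delta\nonumber\\
&\le C\sqrt{M\Lambda}\,t+C\lambda\Lambda\sqrt{M/d}\;\Delta.\nonumber
\end{align}
Insert this in (\ref{YS}). For small $c_1$ the coefficient of $Y(t)$ on
the right is at most $1/2$, and (\ref{Y}) follows.

To prove (\ref{La}), take $t=\max\{\delta,\max_l\bar z_l\}$ and $M=d$.
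Then (\ref{Y}) reads $\|\bz\|_2\le C(\sqrt{d\Lambda}\,t+N/\sqrt d)$.
Sort the entries of $\bz$ by decreasing magnitude and group them into
sets $S_1,S_2,\ldots$ of size $d$. Since
$\|\bz_{S_{k+1}}\|_2\le\|\bz_{S_k}\|_1/\sqrt d$, the symmetry of $\bH$
and (\ref{theta}) give
\begin{align}
\|(\bH\bz)_l\|_2&\le\sum_k\theta(S_k)\|\bz_{S_k}\|_2\nonumber\\
&\le10\lambda\sqrt\Lambda\,\big(\|\bz\|_2+N/\sqrt d\big).\nonumber
\end{align}
As $\bz=\bD^T\bD\bz-\bH\bz$ and $\lambda N=d$, it follows that
$t\le\delta+C\lambda\Lambda t+C\sqrt\Lambda$. Hence
$t\le C_1\sqrt\Lambda$ for an absolute constant $C_1\ge1$, which is
(\ref{La}).

By (\ref{La}), it is enough to prove (\ref{Lb}) for
$t_0\le t\le C_1\sqrt\Lambda$. Take $M=\lceil N/(t\sqrt\Lambda)\rceil$.
We have $N/(t\sqrt\Lambda)\ge d/(C_1\lambda\Lambda)\ge d$, and
\begin{align}
\lambda^2\Lambda^2M/d\le2\lambda\Lambda^{3/2}/t_0\le2\eta^4.\nonumber
\end{align}
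So (\ref{Y}) applies, and it gives $Y(t)^2\le C\sqrt\Lambda\,tN$.

\subsection{The second event}
Put $t_j=2^jt_0$, and let $J\ge1$ be minimal with
$t_J\ge C_1\sqrt\Lambda$. Let $\chi_j$ be the piecewise linear hat
function that equals one at $t_j$ and vanishes outside $(t_j/2,2t_j)$.
Then $\sum_{j=1}^J\chi_j=\chi$ on $[0,t_J]$. For $\tau\in\{0,\tau_1\}$
define
\begin{align}
\psi_j(\bv)=\chi_j(\bar v)\big[\phi_\tau(\bv)-d\,f_\tau(\bar v)\big].
\end{align}
The bracket is $2\sqrt d$-Lipschitz and vanishes at $\mathbf0$, and
$\chi_j$ is $(2/t_j)$-Lipschitz. Therefore $|\psi_j|\le4dt_j$ and
$\psi_j$ is $10\sqrt d$-Lipschitz. It has mean zero on every sphere
centered at the origin. For $1\le j\le J$ set
\begin{align}
p_j=\frac{\eta\,2^{-j/4}}{\sqrt\Lambda},\qquad
M_j=\Big\lceil\frac{d\Lambda}{(p_jt_j)^2}\Big\rceil.
\end{align}
From (\ref{small}) and $t_J\le2C_1\sqrt\Lambda$ we get
\begin{align}
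\lambda\Lambda^{3/2}\le p_j^4t_j,\qquad\delta\le p_jt_j\le1.\label{pj}
\end{align}
The numbers inside the ceilings are at least $d$, and consecutive ones
have ratio $2^{3/2}$. So the $M_j$ are distinct integers, all at least
$d$.

Let $\mathcal E_2$ be the following event. For both values of $\tau$,
all $j\le J$ and all $\bz'\in\mathcal N_{M_j}$, the vector
$\bg=-\bH\bz'$ satisfies
\begin{align}
\Big|\sum_{l\text{ free}}\psi_j(\bg_l)\Big|\le
C_2\,t_j\sqrt{d\,k\,M_j\Lambda},\label{E2}
\end{align}
where $k$ is the number of free blocks with $t_j/2<\bar g_l<2t_j$.

Condition as in (\ref{free}). Then $k$ is fixed, and the sum has $k$
independent centered terms, the others being zero. Each term is a
$20dt_j$-Lipschitz function of a uniform unit vector. A centered
$1$-Lipschitz function of $\bu$ has sub-Gaussian norm at most
$C/\sqrt d$ \cite[Theorem 5.1.4]{Vershynin18}. The sum therefore has
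sub-Gaussian norm at most $Ct_j\sqrt{dk}$. For a large absolute
constant $C_2$, each instance of (\ref{E2}) fails with probability at
most $e^{-3M_j\Lambda}$. Hence
\begin{align}
\Pr(\mathcal E_2^c)\le2\sum_{M\ge d}e^{-2M\Lambda}\le3e^{-2d\Lambda},\nonumber
\end{align}
and $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-L^{-d}$.

\subsection{Derivation of (\ref{Lc})}
Assume $\mathcal E_1\cap\mathcal E_2$ and let $\bz$ be nearly null. Fix
$j$, and write $t,p,M$ for $t_j,p_j,M_j$. Let
$T=\{l:t/4\le\bar z_l\le4t\}$. By (\ref{Lb}),
\begin{align}
\|\bz_{[T]}\|_2^2\le C\sqrt\Lambda\,tN,\qquad
|T|\,d\,t\le C\sqrt\Lambda\,N.\label{count}
\end{align}
Apply Lemma \ref{lem:sample} with unit weights and $S=\varnothing$. By
(\ref{count}) and (\ref{pj}),
\begin{align}
\lambda\sqrt{\Lambda/d}\,\Delta\le
\frac Cp\sqrt{\lambda\Lambda^{3/2}t}+\sqrt{\frac{d\Lambda}{M}}\le Cpt.
\nonumber
\end{align}
So (\ref{close}) gives
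$\|\bz_l-\bg_l\|_2\le Cpt\sqrt d\le t\sqrt d/4$ for every $l$. For
$l\notin T$, neither $\bar z_l$ nor $\bar g_l$ lies in $(t/2,2t)$.
Hence $\psi_j(\bz_l)=\psi_j(\bg_l)=0$ for these $l$, and $k\le|T|$.

At most $5p|T|$ blocks of $T$ are not free, and on them we use
$|\psi_j|\le4dt$. On the free blocks of $T$ we replace $\bz_l$ by
$\bg_l$, at a cost of at most $Cp\,dt$ each, and apply (\ref{E2}). This
gives
\begin{align}
\Big|\sum_l\psi_j(\bz_l)\Big|\le Cp\,|T|\,d\,t+C_2\,t\sqrt{d|T|M\Lambda}.
\nonumber
\end{align}
By (\ref{count}), the first term is at most $Cp\sqrt\Lambda\,N$. By
(\ref{count}) and (\ref{pj}), the square of the second is at most
\begin{align}
Ct\sqrt\Lambda\,N\,\frac{d\Lambda^2}{p^2t^2}
=C\Lambda N^2\,\frac{\lambda\Lambda^{3/2}}{p^2t}\le Cp^2\Lambda N^2.
\nonumber
\end{align}
Thus $|\sum_l\psi_j(\bz_l)|\le C\eta\,2^{-j/4}N$. All levels are at
most $t_J$, so summing over $j$ proves (\ref{Lc}).

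\section{Proof of Theorem \ref{thm3}}\label{appC}
In each part we find a null vector $\bz$ of $\bD$ and a set $S$ with
$\|\bz_S\|_1>\|\bz_{S^c}\|_1$. BP then fails on $\bz_S$, because
$-\bz_{S^c}$ gives the same measurements.

\emph{Part (a).} We use a Steiner equiangular tight frame
\cite{FMT12}. Delete the all-ones row of a Hadamard matrix of order $V$
and divide by $\sqrt{V-1}$. The columns form a simplex: they are unit
vectors that sum to zero and have inner products $-1/(V-1)$. Index
coordinates by the edges of the complete graph on $V$ vertices, and
place a copy of the simplex on the $V-1$ edges at each vertex. Columns
from different vertices share one coordinate. The resulting matrix
$\mathbf B$ therefore has $V^2$ columns and coherence $1/(V-1)$, and
$\mathbf B\mathbf B^T=\frac{2V}{V-1}\bI$. Put
$\bA=\mathbf B\otimes\bI_d$.

Let $\bz_l=(\sqrt d/\kappa)\bQ_l^T\be_1$ on the $V$ blocks of one
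simplex, and $\bz_l=\mathbf0$ elsewhere. Then $\bD\bz=\mathbf0$, and
the mean absolute entry of each cell in these blocks is distributed as
$\zeta$. Put $p=c_{d,q}+\epsilon/2$. Concavity gives
$F(p)\ge1/2+\epsilon/4$. For $d\ge2$ the variable $\zeta$ has no atoms,
so there is $\tau$ with $\Pr(\zeta>\tau)=p$. Let $S$ be the union of
the cells whose mean absolute entry exceeds $\tau$. The quantities
\begin{align}
\frac{|S|}{Vd},\qquad\frac{\|\bz_S\|_1}{Vd},\qquad\frac{\|\bz\|_1}{Vd}
\nonumber
\end{align}
are averages of $V$ independent variables in $[0,1/\kappa]$, with means
$p$, $F(p)$ and $1$. By Hoeffding's inequality, all three are within
$\epsilon/10$ of their means with probability at least
$1-6e^{-c\epsilon^2V}$. In that case $\|\bz_S\|_1>\|\bz\|_1/2$, and for
$V\ge4/\epsilon$,
\begin{align}
|S|\muB\le(p+\epsilon/10)V/(V-1)\le c_{d,q}+\epsilon.\nonumber
\end{align}

\emph{Part (b).} If $V$ is a power of four, $\mathbb{R}^V$ contains
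$V/2+1$ orthonormal bases, including the standard one, such that
vectors from different bases have inner product $\pm1/\sqrt V$
\cite{CCKS97}. Let $\bb_1,\ldots,\bb_P$, with $P=dV$, be the vectors of
$d$ of the nonstandard bases. Choosing their signs one at a time, we
may assume $\|\sum_l\bb_l\|_2^2\le P$.

Put $\lambda=2/\sqrt V$ and $K=\lceil C_3/(\lambda\sqrt{\ln d})\rceil$,
where $C_3$ is a large absolute constant. For large $d$ we have
$K\lambda\le2C_3/\sqrt{\ln d}\le1/2$. Define
\begin{align}
\mathbf f_l=\begin{bmatrix}\lambda\mathbf1_K\\
\sqrt{1-K\lambda^2}\,\bb_l\end{bmatrix},\quad
\bA=[\bI_{K+V}\ \mathbf f_1\ \ldots\ \mathbf f_P]\otimes\bI_d.\nonumber
\end{align}
The $\mathbf f_l$ are unit vectors, and
$|\mathbf f_l^T\mathbf f_j|\le K\lambda^2+\lambda/2\le\lambda$ for
$l\ne j$. Hence $d\muB=\lambda$. Also $L=K+V+P\le2dV$ and
$\rho(\bA)^2\le1+PK\lambda^2+d=1+4dK+d$, so $\lambda\rho(\bA)^2\le3d$.

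Consider the rotation of the block belonging to $\mathbf f_l$. Among
its columns and their negatives, let $\br_l$ be the one with the
largest first entry. Let the corresponding block of $\bz$ be the signed
coordinate vector that the rotation maps to $\br_l$. These $P$ blocks
have total $\ell_1$ norm $P$. The first $K+V$ blocks of $\bz$ are now
determined by $\bD\bz=\mathbf0$. In particular,
\begin{align}
\bz_i=-\lambda\bQ_i^T\bv\quad(i\le K),\qquad\bv=\sum_l\br_l.\nonumber
\end{align}

The first entry of $\br_l$ is distributed as $\|\bu\|_\infty$, whose
mean is
$\E\|\boldsymbol\gamma\|_\infty/\E\|\boldsymbol\gamma\|_2\ge c\sqrt{(\ln d)/d}$.
By Hoeffding's inequality, $\|\bv\|_2\ge cP\sqrt{(\ln d)/d}$ except
with probability $e^{-cV}$. The rotations $\bQ_1,\ldots,\bQ_K$ are
independent of $\bv$, and $\kappa>3/4$. So, except with a further
probability $e^{-cK}$,
\begin{align}
\sum_{i\le K}\|\bz_i\|_1\ge\tfrac12K\lambda\sqrt d\,\|\bv\|_2
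\ge cC_3P\ge12P.\nonumber
\end{align}

The remaining $V$ blocks have $P$ entries in all, and their joint
$\ell_2$ norm is at most $\|\sum_l\bb_l\otimes\br_l\|_2$. Since the
$\br_l$ are independent and identically distributed unit vectors,
\begin{align}
\E\Big\|\sum_l\bb_l\otimes\br_l\Big\|_2^2
=P+\|\E\br_1\|_2^2\sum_{l\ne j}\bb_l^T\bb_j\le P.\nonumber
\end{align}
By Markov's inequality, these blocks have $\ell_1$ norm at most $10P$
with probability at least $0.99$. Both $K$ and $V$ tend to infinity
with $d$. For large $d$, therefore, with probability at least $0.9$ the
first $K$ blocks have $\ell_1$ norm at least $12P$, while all other
blocks together have $\ell_1$ norm at most $11P$. This completes the
proof.

\end{document}
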